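# Optimal Entropy Bounds from Conformal Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Correia, Massoli, Louizos and Behboodi showed that a conformal predictor yields upper bounds on the conditional entropy $H(Y|X)$, and left open how tight such bounds can be. We determine the best possible bound in terms of expected set sizes, for every calibration size $n$ and every collection of coverage levels. It is a minimum over nonnegative polynomials, and every feasible vector of sizes attains it. At a single level it strictly improves their data processing bound, implies their two Fano bounds, and gives a Fano inequality with no dependence on the number of labels. With all levels it becomes tight: for $M$ labels and the oracle score, its worst-case gap to the entropy is asymptotically $(\log M)^2/(4\pi n)$. The simple Fano bound has a worst-case gap of order $\log M$ for every $n$. We also find the optimal bound for arbitrary predictors that are valid under exchangeability. Its worst-case gap has order $(\log M)^{3/2}/\sqrt n$.

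## 1 Introduction

Conformal prediction (CP) turns a model into a set predictor with guaranteed coverage [18], and the size of the set is commonly read as a measure of uncertainty. Correia et al. [4] gave this reading an information-theoretic basis. They proved three upper bounds on $H(Y|X)$: the data processing (DPI) bound, the model-based Fano bound and the simple Fano bound. They note that the tightness of these bounds is hard to assess, and that the last one does not apply to unbounded label spaces.

Their proofs use one property of the predictor, its coverage under the true distribution. A conformal predictor must also cover under every other distribution, and this forces its sets to fluctuate with the calibration data. We account for these fluctuations exactly. This gives (i) a new inequality, the *polynomial bound*, from which the three earlier bounds follow; (ii) a proof that no better inequality in the expected set sizes exists; and (iii) the worst-case gap between the bound and the entropy, with its sharp constant.

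Section 2 fixes notation and recalls the earlier bounds. Section 3 states our results, and Section 4 applies them to conformal training and side information. Section 5 discusses related work and Section 6 concludes. The proofs are in Appendices B and C.

## 2 Background

Logarithms are natural, and an integral with no indicated domain or measure is over $[0,1]$ with Lebesgue measure. The letter $C$ denotes absolute constants. The calibration points $(X_i,Y_i)_{i\le n}$ and the test point $(X,Y)$ are i.i.d. from $P$ on a standard Borel space.

We measure the size of a set of labels by a σ-finite kernel $\nu_x$ with respect to which $P_{Y|X}$ has a density $p$. Put
$$H_\nu=\mathbb E[-\log p(Y|X)],$$
which we assume exists in $[-\infty,\infty]$. Counting measure gives $H(Y|X)$, and Lebesgue measure gives the conditional differential entropy. For finite $\mathcal Y$ and a model $Q$ with finite cross-entropy $\mathrm{CE}(Q)=\mathbb E[-\log Q(Y|X)]$, the choice $\nu_x=Q(\cdot|x)$ gives $H_\nu=H(Y|X)-\mathrm{CE}(Q)$.

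### 2.1 Conformal Prediction

Fix a real score $s(x,y)$. Split conformal prediction (SCP) outputs
$$\mathcal C_k(x)=\big\{y:\ \#\{i\le n:(s(X_i,Y_i),\xi_i)<(s(x,y),\xi)\}<k\big\},\qquad 1\le k\le n+1 .$$
Here $\xi,\xi_1,\dots,\xi_n$ are independent uniform variables that break ties, and the order is lexicographic. The set $\mathcal C_k$ has coverage $k/(n+1)$. Error rate $\alpha$ corresponds to $k=\lceil(n+1)(1-\alpha)\rceil$.

More generally, call a possibly randomized predictor $\mathcal C_k$ *$k$-valid* if its coverage is at least $k/(n+1)$ under every exchangeable law of the $n+1$ points. This includes full conformal prediction. We always take $\mathcal C_{n+1}=\mathcal Y$. Define
$$m_k=\mathbb E\,\nu_X(\mathcal C_k(X)),\qquad F_k(u)=\mathbb P(\mathrm{Bin}(n,u)<k).$$
The $F_k$ form a basis of the polynomials of degree at most $n$, with $F_{n+1}=1$ and $\int F_k=k/(n+1)$.

For SCP, write $S=s(X_1,Y_1)$ and $U(x,y)=\mathbb P(S<s(x,y))+\xi\,\mathbb P(S=s(x,y))$. Then $U(X,Y)$ is uniform on $[0,1]$. Given $\xi$, each calibration point precedes $(x,y)$ independently with probability $U(x,y)$. Hence
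$$m_k=\int F_k\,dG,\qquad\text{where}\quad G(E)=\mathbb E\,\nu_X\{y:U(X,y)\in E\}. \tag{1}$$
This is the expected size formula of Dhillon et al. [5].

### 2.2 The DPI and Fano Bounds

Let $\mathcal Y$ be finite, $\alpha<1/2$ and $\alpha_n=\alpha-1/(n+1)$, and let $h_b$ be the binary entropy. If $\mathcal C$ has coverage in $[1-\alpha,1-\alpha_n]$, the DPI bound of [4] is
$$H(Y|X)\le \mathrm{CE}(Q)+h_b(\alpha)+(1-\alpha)\log Q(Y\in\mathcal C)+\alpha_n\log Q(Y\notin\mathcal C), \tag{2}$$
where $Q(Y\in\mathcal C)=\mathbb E\,Q(\mathcal C(X)|X)$. Their model-based Fano bound is
$$\begin{aligned}H(Y|X)\le h_b(\alpha)&+\alpha\,\mathbb E[-\log Q(Y|X,Y\notin\mathcal C)\mid Y\notin\mathcal C]\\&+(1-\alpha_n)\,\mathbb E[-\log Q(Y|X,Y\in\mathcal C)\mid Y\in\mathcal C].\end{aligned} \tag{3}$$
The simple Fano bound is (3) with $Q$ uniform.

## 3 The Optimal Entropy Bound

### 3.1 The Polynomial Bound

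Let $K\subseteq\{1,\dots,n+1\}$ be a nonempty set of levels with $m_k<\infty$ for $k\in K$. Call $w\in\mathbb R^K\setminus\{0\}$ *admissible* if $A_w=\sum_{k\in K}w_kF_k$ is nonnegative on $[0,1]$. The coefficients $w_k$ may have either sign.

**Theorem 3.1 (Polynomial Bound).** For SCP with any score and every admissible $w$,
$$H_\nu\le\log\sum_{k\in K}w_km_k-\int\log A_w . \tag{4}$$
If all $w_k\ge0$, then (4) holds for every family of $k$-valid predictors.

Let $B(m)$ be the infimum of the right side over admissible $w$, and let $B^+(m)$ be the infimum over nonzero $w\ge0$. Both are values of convex programs in $|K|$ variables. Neither can be lowered at any point.

**Theorem 3.2 (Optimality).** Suppose $n+1\in K$, and let $m=(m_k)_{k\in K}$ be the finite expected sizes of SCP in some problem.

1. There is a regression problem on an interval, with $\nu$ Lebesgue measure, in which SCP has sizes $m$ and $H_\nu=B(m)$.
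2. If $m_{n+1}=1$, there is a binary classification problem with a model $\nu=Q$ in which SCP has sizes $m$ and $H(Y|X)=\mathrm{CE}(Q)+B(m)$.

The same statements hold with $k$-valid predictors in place of SCP and $B^+$ in place of $B$.

### 3.2 Consequences at a Single Level

Taking $K=\{k,n+1\}$ and $\nu=Q$ in Theorem 3.2 gives the optimal form of the DPI bound for SCP. An explicit choice of $w$ already improves (2).

**Corollary 3.3 (Improved DPI Bound).** Consider SCP with finite $\mathcal Y$, $\alpha<1/2$ and $k=\lceil(n+1)(1-\alpha)\rceil\le n$. Put $\beta=1-k/(n+1)$ and $m_k=Q(Y\in\mathcal C_k)$. Then
$$H(Y|X)\le\mathrm{CE}(Q)-\int\log\Big(\frac{1-\beta}{m_k}F_k+\frac{\beta}{1-m_k}(1-F_k)\Big). \tag{5}$$
The right side is at most $\mathrm{CE}(Q)$ and is strictly smaller than that of (2). For a suitable $\nu$, inequality (4) also implies (3).

With $K=\{k\}$, the size of the label space disappears.

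**Corollary 3.4 (Alphabet-Free Fano Bound).** Every $k$-valid predictor with $k\le n$ satisfies
$$H_\nu\le\log m_k+c_{n,k},\qquad c_{n,k}=-\int\log F_k\le\frac{\pi^2(n+1-k)^2}{6n}. \tag{6}$$
For every $n$ and $k$, the first inequality is an equality for SCP in some regression problem.

For example, with $n=999$ and $\alpha=0.01$, every conformal predictor has $\mathbb E|\mathcal C(X)|\ge0.84\,e^{H(Y|X)}$. This holds for finite, countable and real-valued labels. No bound like (6) follows from coverage under $P$ alone, since an uncovered mass $\alpha$ can carry arbitrarily large entropy.

### 3.3 Tightness

We now use all levels, $K=\{1,\dots,n+1\}$. For an integer $M\ge2$, consider the problems with $p\le1$ and $m_{n+1}\le M$. They include classification with $M$ labels. They also include the model-based setting with $dP/dQ\le M$, on taking $\nu=MQ$, which adds $\log M$ to both sides of (4).

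Let $\Delta(n,M)$ and $\Delta^+(n,M)$ be the suprema of $B-H_\nu$ and $B^+-H_\nu$ over these problems, for SCP with the oracle score $-p(y|x)$ of [8].

**Theorem 3.5 (Tightness).**

(a) In each such problem, and for each conditional density $q\le1$, SCP with score $-q(y|x)$ satisfies
$$H_\nu\le B\le\mathbb E[-\log q(Y|X)]+C\,\frac{(\log M)^2}{n}.$$

(b) As $M\to\infty$ and $n/\log M\to\infty$,
$$\Delta(n,M)=(1+o(1))\,\frac{(\log M)^2}{4\pi n}.$$

(c) For all $n$ and $M$, $\Delta^+(n,M)\le C(\log M)^{3/2}/\sqrt n$. In the limit of (b),
$$\Delta^+(n,M)\ge(1-o(1))\,\frac{(\log M)^{3/2}}{3\sqrt{2n}}.$$

The lower bounds in (b) and (c) are attained by classification problems with $M$ labels.

By Theorem 3.2, these gaps cannot be reduced by any other inequality in the expected sizes that holds in the generality of Theorem 3.1. In particular, the rate $1/n$ requires negative coefficients.

By comparison, there is a distribution on $M$ labels for which the simple Fano bound exceeds the entropy by at least $(1/6-o(1))\log M$, for every predictor, level and calibration size (Appendix C.5).

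## 4 Conformal Training and Side Information

The size loss $\log\mathbb E|\mathcal C(X)|$ of Stutz et al. [14] is, up to a constant, the right side of (4) with one nonzero coefficient. The functional $B$ extends it to all levels. By Theorem 3.5, the infimum of $B$ over scores lies between $H(Y|X)$ and $H(Y|X)+\Delta(n,M)$. Moreover, $B$ never exceeds a classifier's cross-entropy by more than $C(\log M)^2/n$, although it depends on the classifier only through its set sizes.

Now let $Z$ be side information, and let $B^Z$ be the bound computed with inputs $(X,Z)$. For oracle scores, applying Theorem 3.5 to both entropies gives
$$\big|I(Y;Z|X)-(B-B^Z)\big|\le\Delta(n,M).$$
For model scores, the error is at most $C(\log M)^2/n$ plus the larger of the two expected KL divergences from the true conditionals to the models.

## 5 Related Work

The closest work is [4], which builds on Fano inequalities for list decoding. See [10, 11] for refinements of those inequalities for a known distribution. Behboodi et al. [1] give a Verdú–Han type bound, and show that it is tight to second order when many labels are predicted jointly. Their converse does not depend on the calibration size, whereas ours is exact in it.

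Zhang and Bates [19] represent mutual information as an integral of differences of Bayes risks for set-valued prediction. They bracket the expected set-size reduction at one level by such differences, up to model error and terms of order $n^{-1/2}$. Theorem 3.5 recovers the Shannon quantities from the finite-sample expected sizes themselves, uniformly over distributions.

Stein and de Frutos [13] bound $f$-divergences from below by divergences of rank histograms, with rates under regularity assumptions on the density ratio. For the logarithmic divergence, their bound corresponds to the relaxation (9) of our inequality.

Several ingredients are known. The Jensen step in Theorem 3.1 is the Donsker–Varadhan argument. The Neyman–Pearson view of optimal conformal sets, which we use for $k$-valid predictors, is developed in [6, 7, 15]. The duality in Theorem 3.2 is that of Burg's maximum entropy problem [2, 3], and the binary example uses the two-point decomposition familiar from Skorokhod embedding. Lemma C.2 rests on Szegő's theory [12], and was suggested by the Fisher–Hartwig weight with a single jump.

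## 6 Conclusion

We found the largest entropy compatible with given expected sizes of conformal sets, both for SCP and for all predictors valid under exchangeability. For SCP with the oracle score, these sizes determine the entropy up to $O((\log M)^2/n)$. Estimating the bound efficiently from data is a natural next question.

## A Limitations

Our bounds concern exact expected sizes. The signed coefficients can be large, and we do not study the resulting estimation error. Theorem 3.2 proves optimality for volumes and for model-based sizes. For counting measure on a fixed alphabet, integrality may permit further improvement. We do not determine the sharp constant in Theorem 3.5(c).

## B Proofs of the Bounds and Their Optimality

### B.1 Polynomial Bound

For SCP, formula (1) and $A_w\ge0$ give
$$\langle w,m\rangle=\mathbb E\int_{\mathcal Y}A_w(U(X,y))\,\nu_X(dy)\ge\mathbb E\,\frac{A_w(U(X,Y))}{p(Y|X)}>0 .$$
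Since $A_w$ is a nonzero polynomial, $\log A_w$ is integrable. Jensen's inequality and the uniformity of $U(X,Y)$ yield $\log\langle w,m\rangle\ge\int\log A_w+H_\nu$.

Now let $\mathcal C_k$ be $k$-valid. Give the test point index $n+1$, put $W_i=1/p(Y_i|X_i)$, and let $g$ be the quantile function of $W_1$. For a fixed tuple of $n+1$ points, let $c_i\in[0,1]$ be the probability that point $i$ is covered when the other points, in uniformly random order, form the calibration set. A uniform permutation of the tuple is exchangeable, so $\sum_ic_i\ge k$. With $W_{(1)}\le\dots\le W_{(n+1)}$ the order statistics,
$$m_k\ge\mathbb E\big[W_{n+1}\mathbf 1\{Y\in\mathcal C_k(X)\}\big]=\frac{\mathbb E\sum_ic_iW_i}{n+1}\ge\frac{\mathbb E\sum_{i\le k}W_{(i)}}{n+1}=\int F_kg .$$
For the last equality, write $W_i=g(V_i)$ with independent uniform $V_i$. Given $V_i=u$, this variable is among the $k$ smallest with probability $F_k(u)$.

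For $w\ge0$ we obtain $\langle w,m\rangle\ge\int A_wg>0$. Jensen's inequality and $\int\log g=H_\nu$ finish the proof. ∎

### B.2 Optimality

Consider the convex function
$$\Psi(w)=\langle w,m\rangle-1-\int\log A_w$$
on the closed cone $\{w:A_w\ge0\}$, or on $\{w\ge0\}$ in the case of $B^+$. Its minimum along a ray is the right side of (4), and is attained where $\langle w,m\rangle=1$.

By B.1, $\langle w,m\rangle>0$ at nonzero points of the cone. Compactness gives $\langle w,m\rangle\ge c\|w\|_1$ for some $c>0$. As $A_w\le\|w\|_1$, the function $\Psi$ is coercive. It is lower semicontinuous by Fatou's lemma, so it has a minimizer $w^*$. Put $A^*=A_{w^*}$ and $g=1/A^*$. The minimum value is $\int\log g$.

Increasing $w^*_{n+1}$ by $t>0$ shows that $m_{n+1}\ge t^{-1}\int\log(1+tg)$. Letting $t\downarrow0$ gives $\int g<\infty$, so the polynomial $A^*$ has no zero in $[0,1]$. Thus $\Psi$ is differentiable at $w^*$, with partial derivatives $m_k-\int F_kg$.

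For $B$, the point $w^*$ is interior to the cone, and $m_k=\int F_kg$ for all $k\in K$. For $B^+$, we get $m_k\ge\int F_kg$, with equality for $k=n+1$ because $w^*_{n+1}=A^*(1)>0$.

It suffices to construct problems with $G=g\,du$ and $H_\nu=\int\log g$. For $B$, formula (1) then gives the sizes $m$. For $B^+$, we also replace $\mathcal C_k$ by $\mathcal Y$, independently of the data, with the probability that raises its size to $m_k\le m_{n+1}$. This preserves validity.

*Regression.* Let $X$ be constant, let $V$ be uniform, and put $Y=\int_0^Vg$ on the interval $[0,\int g]$. Use the score $s(x,y)=y$. Then $U(X,Y)=V$ and $p(Y|X)=1/g(V)$, as required.

*Binary classification.* Here $\int g=1$. If $g\equiv1$, take $Q=P$. Otherwise $g=1$ at only finitely many points. Put $I_0=\{g<1\}$, $I_1=\{g>1\}$ and
$$t=\int_{I_0}|g-1|=\int_{I_1}|g-1|.$$
On $(I_0\times I_1)\times\{0,1\}$, give $((x_0,x_1),i)$ the density $|g(x_{1-i})-1|/t$. The score $s(x,i)=x_i$ is then uniform under $P$.

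Define $Q(i|x)=g(x_i)P(i|x)$. This is a probability distribution because $\sum_i(g(x_i)-1)|g(x_{1-i})-1|=0$. With $\nu=Q$ we have $p=1/g(s)$, so again $G=g\,du$ and $H_\nu=\int\log g$. ∎

### B.3 Improved DPI Bound

The positivity in B.1, applied to $F_k$ and $1-F_k$, gives $0<m_k<1$. The polynomial in (5) is admissible and has $\langle w,m\rangle=1$, so (5) is a case of (4).

By concavity of the logarithm and $\int F_k=1-\beta$, the right side of (5) is at most
$$\mathrm{CE}(Q)+h_b(\beta)+(1-\beta)\log m_k+\beta\log(1-m_k).$$
This is $\mathrm{CE}(Q)$ minus a binary KL divergence. Since $\alpha_n<\beta\le\alpha<1/2$, each term is at most the corresponding term of (2), and the last is strictly smaller.

To obtain (3), let
$$\widetilde Q(\cdot|x)=(1-\beta)\,Q(\cdot|x,Y\in\mathcal C_k)+\beta\,Q(\cdot|x,Y\notin\mathcal C_k),$$
dropping any term conditioned on a null event. Let $\nu$ be the average of $\widetilde Q$ over the calibration data and tie-breakers. Then $m_{n+1}\le1$. Inequality (4) with $A_w=1$, followed by Jensen's inequality, gives
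$$H(Y|X)\le\mathbb E[-\log\nu_X(Y)]\le\mathbb E[-\log\widetilde Q(Y|X)].$$
The last expression is the right side of (3) with both $\alpha$ and $\alpha_n$ replaced by $\beta$. This replacement cannot increase it. ∎

### B.4 Alphabet-Free Fano Bound

The first inequality is (4) with $K=\{k\}$. The regression construction in B.2 with $g=1/F_k$, now on $[0,\infty)$, has $m_k=1$ and $H_\nu=c_{n,k}$.

Put $j=n+1-k$. Then $F_k(u)$ is the probability that the $j$th smallest of $n$ independent standard exponentials is below $-\log u$. By Rényi's representation, that order statistic has the law of
$$\sum_{l=1}^j\frac{E_l}{n-j+l}\le\frac jn\sum_{l=1}^j\frac{E_l}{l},$$
where the $E_l$ are independent standard exponentials. The last sum has the law of the maximum of $j$ of them. Hence $F_k(u)\ge(1-u^{n/j})^j$, and
$$c_{n,k}\le j\sum_{i\ge1}\frac1{i(in/j+1)}\le\frac{\pi^2j^2}{6n}.\qquad∎$$

## C Proof of the Tightness Theorem

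Write $\Lambda=\log M$. By (1),
$$B=\inf_A\Big\{\log\int A\,dG-\int\log A\Big\}, \tag{7}$$
where $A$ ranges over nonzero polynomials of degree at most $n$ that are nonnegative on $[0,1]$. Taking $A=1$ gives $B\le B^+\le\Lambda$. This proves the upper bounds in (a) and (c) when $n\le\Lambda$, so assume $n>\Lambda$.

For the score $-q$, let $g\ge1$ be the right-continuous quantile function of $W=1/q(Y|X)$, with $g(1)=\infty$. Put $L=\log g$, so that $\int L=\mathbb E[-\log q(Y|X)]$. We may assume this is finite. Let $\eta_l$ be the Lebesgue measure of $\{L>l\}$.

Since $U(x,y)\ge\mathbb P(W<1/q(y|x))$, we have $g(U(x,y))\ge1/q(y|x)$ for every $(x,y)$. Therefore $\int g^{-1}dG\le1$. Also $g(U(X,Y))=W$ almost surely, because the two variables are ordered and have the same law.

When $q=p$, the labels with $p>0$ thus contribute $g\,du$ to $G$, and those with $p=0$ have $U=1$. For the oracle score we conclude that
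$$G=g\,du+\text{an atom at }1,\qquad \int L=H_\nu,\qquad \eta_l\le Me^{-l}. \tag{8}$$

### C.1 One-Sided Approximation and Part (a)

**Lemma C.1.** Let $L:[0,1]\to[0,\infty]$ be nondecreasing and right-continuous, and let $\eta_j$ be the measure of $\{L>j\}$. For every integer $T\ge0$ and real $d>0$, there is a polynomial $R$ of degree at most $d$ with $0<R\le e^{-\min(L,T)}$ on $[0,1]$ and
$$-\int\log R\le\int\min(L,T)+\frac Cd\Big(\sum_{j=0}^{T-1}\eta_j^{1/4}\Big)^2+C\,\frac{T^{5/2}}{d^{3/2}}.$$

*Proof.* For $T=0$ take $R=1$. Otherwise let
$$\kappa_N(\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2 .$$
We use the Selberg–Vaaler majorant [17, Theorem 19]. For each arc $I=[-\theta_0,\theta_0]$ and each $N\ge1$, it is an even trigonometric polynomial of degree less than $N$ lying between $\mathbf 1_I$ and $\mathbf 1_I+\kappa_N(\cdot-\theta_0)+\kappa_N(\cdot+\theta_0)$.

Substitute $u=\cos^2(\theta/2)$ and $t=\cos^2(\theta_0/2)$. We get a polynomial $S_{t,N}(u)$ of degree less than $N$ with $\mathbf 1_{[t,1]}\le S_{t,N}\le3$ and
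$$\int(S_{t,N}-\mathbf 1_{[t,1]})\le\frac12\int_{-\pi}^{\pi}\kappa_N(\theta)(\sin\theta_0+|\theta|)\,d\theta\le C\Big(\frac{\sqrt{1-t}}N+N^{-3/2}\Big).$$

Let $\ell_j=\min(1,(L-j)_+)$, so that $\sum_{j<T}\ell_j=\min(L,T)$. Write $1-e^{-\ell_j(u)/6}=\rho_j([0,u])$. The measure $\rho_j$ has mass at most $1/6$ and is supported in $[1-\eta_j,1]$. The polynomial
$$R_j=1-\int S_{t,N_j}\,d\rho_j(t)$$
therefore satisfies $1/2\le R_j\le e^{-\ell_j/6}$. Since the logarithm is $2$-Lipschitz on $[1/2,1]$,
$$\int(-6\log R_j-\ell_j)\le C\big(\sqrt{\eta_j}/N_j+N_j^{-3/2}\big).$$

Put $\Sigma=\sum_{j<T}\eta_j^{1/4}$ and $N_j=\lceil\frac d{12}(\eta_j^{1/4}/\Sigma+1/T)\rceil$, reading $0/0$ as $0$. Then $R=\prod_{j<T}R_j^6$ has degree at most $6\sum_j(N_j-1)\le d$. Summing the errors proves the lemma. ∎

*Proof of (a).* Let $T$ be the least integer $j\ge0$ for which $\eta_{j+1}\ge Me^{-j}$ or $j\ge\log(Mn)$. Then $Me^{-T}\le\eta_{T+1}+1/n$. By minimality, $\eta_j\le\min(1,Me^{1-j})$ for $j\le T$, so $\sum_{j<T}\eta_j^{1/4}\le C\Lambda$.

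Take $R$ from Lemma C.1 with $d=n$. As $R\le1/g+e^{-T}$, we have $\log\int R\,dG\le Me^{-T}$. Also $\int\min(L,T)\le\int L-\eta_{T+1}$. Thus (7) gives
$$B\le\int L+\frac1n+\frac{C\Lambda^2}n+\frac{CT^{5/2}}{n^{3/2}}.$$
The last term is at most $C\Lambda^2/n$, because $T\le\Lambda+\log n+1$ and $\log2\le\Lambda<n$. ∎

### C.2 The Upper Bound in Part (b)

The sharp constant comes from the following non-asymptotic form of Szegő's theorem for monotone weights.

**Lemma C.2.** Let $g_1:[0,1]\to[1,e^\Lambda]$ be nondecreasing and let $N\ge1$. There is a nonnegative trigonometric polynomial $\tau$, of period $1$ and degree at most $N$, such that $f(u)=e^{-\Lambda u}\tau(u)$ satisfies
$$\int fg_1=1,\qquad-\int\log f\le\int\log g_1+\frac{\Lambda^2}{4\pi^2N}.$$

*Proof.* Extend $v(u)=e^{-\Lambda u}g_1(u)$ periodically from $[0,1)$. The distribution $\rho=v'+\Lambda v$ is a nonnegative measure on the circle. Indeed, it equals $e^{-\Lambda u}dg_1$ on $(0,1)$, and its mass at $0$ is $g_1(0+)-e^{-\Lambda}g_1(1-)\ge0$.

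Put $z=e^{2\pi iu}$ and $\langle\phi,\chi\rangle=\int\phi\bar\chi v$. Let $\Phi_j$ be the monic orthogonal polynomials in $z$, let $e_j=\langle\Phi_j,\Phi_j\rangle$, and let $\Phi_j^*(z)=z^j\overline{\Phi_j(1/\bar z)}$. Szegő's recursion and Szegő's theorem [12, Chapters 1 and 2] give
$$e_{j+1}=(1-\gamma_j^2)e_j,\quad\text{where }\gamma_j=\frac{|\langle z\Phi_j,\Phi_j^*\rangle|}{e_j},\qquad\text{and}\qquad\log e_j\to\int\log v .$$

Let $D=z\,d/dz$. For polynomials $\phi,\chi$, integration by parts gives
$$\int\phi\bar\chi\,d\rho=\Lambda\langle\phi,\chi\rangle-2\pi i\langle D\phi,\chi\rangle+2\pi i\langle\phi,D\chi\rangle .$$
Since $\langle D\Phi_j,\Phi_j\rangle=je_j$, it follows that $\int|\Phi_j|^2d\rho=\Lambda e_j$.

Next take $\phi=z\Phi_j$ and $\chi=\Phi_j^*$. Both are orthogonal to $z,\dots,z^j$, and both $D\chi$ and $D\phi-(j+1)\phi$ lie in the span of these monomials. Hence
$$\int\phi\bar\chi\,d\rho=\big(\Lambda-2\pi i(j+1)\big)\langle\phi,\chi\rangle .$$
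On the circle $|\phi\bar\chi|=|\Phi_j|^2$. As $\rho\ge0$, the left side has modulus at most $\Lambda e_j$. Therefore
$$\gamma_j^2\le\frac{\Lambda^2}{\Lambda^2+4\pi^2(j+1)^2},$$
and
$$\log e_N-\int\log v=-\sum_{j\ge N}\log(1-\gamma_j^2)\le\sum_{j\ge N}\frac{\Lambda^2}{4\pi^2(j+1)^2}\le\frac{\Lambda^2}{4\pi^2N}.$$

Take $\tau=|\Phi_N|^2/e_N$, so that $\int fg_1=1$. Since $\Phi_N$ is monic, Jensen's formula gives $\int\log|\Phi_N|\ge0$. Thus $-\int\log f\le\Lambda/2+\log e_N$. The identity $\int\log v=\int\log g_1-\Lambda/2$ completes the proof. ∎

*Proof of the upper bound in (b).* Fix $\varepsilon\in(0,1/3)$. Apply Lemma C.2 to $g_1=\min(g,M)$ with $N=\lfloor(1-3\varepsilon)n/\pi\rfloor$.

We first replace $f$ by an algebraic polynomial. Since $v\ge1/M$, we have $\int\tau\le M$, so every Fourier coefficient of $\tau$ has modulus at most $M$. Choose $\sigma\in(0,1)$ with $(1-3\varepsilon)\sinh\sigma\le(1-2\varepsilon)\sigma$. On the ellipse $u=\frac12(1+\cos(\theta+i\sigma))$ we have $|\operatorname{Im}u|\le\frac12\sinh\sigma$ and $\operatorname{Re}u\ge-1$. The entire function $f$ is therefore bounded there by
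$$\Gamma=(2N+1)M^2e^{\pi N\sinh\sigma}.$$

Bernstein's theorem [16, Theorem 8.2] gives a polynomial of degree at most $d=\lfloor(1-\varepsilon)n\rfloor$ whose uniform distance from $f$ on $[0,1]$ is at most
$$\delta=\frac{2\Gamma e^{-d\sigma}}{e^\sigma-1}=O_\varepsilon(nM^2e^{-\varepsilon\sigma n}).$$
Adding $\delta$ gives a polynomial $A_1$ with $f\le A_1\le f+2\delta$. Since $\Lambda=o(n)$, we have $M\delta=o(1/n)$, and eventually $A_1\le2nM$ on $[0,1]$.

It remains to handle the region where $g>M$. Apply Lemma C.1 to $(L-\Lambda)_+$, with degree $\varepsilon n$ and $T=\lceil2\log(Mn)\rceil$. By (8), the $j$th level set of this function has measure at most $e^{-j}$. We obtain $R\le g_1/g+e^{-T}$ with
$$-\int\log R\le\int(L-\Lambda)_++O_\varepsilon\big(n^{-1}+T^{5/2}n^{-3/2}\big).$$
The error term is $o(\Lambda^2/n)$.

The product $A_1R$ has degree at most $n$. By (8) and $g(1)=\infty$,
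$$\int A_1R\,dG\le\int A_1g_1+e^{-T}\int A_1\,dG\le1+2M\delta+2/n .$$
Since $\log g_1+(L-\Lambda)_+=L$, formula (7) gives, uniformly over the problem,
$$B-H_\nu\le\frac{\Lambda^2}{4\pi^2N}+o\Big(\frac{\Lambda^2}n\Big)=\frac{1+o(1)}{1-3\varepsilon}\cdot\frac{\Lambda^2}{4\pi n}.$$
Let $\varepsilon\downarrow0$. ∎

### C.3 The Upper Bound in Part (c)

Put $\mu_i=(n+1)(m_i-m_{i-1})$, with $m_0=0$ and $F_0=0$. Let $Z_1\le\dots\le Z_{n+1}$ be the order statistics of $n+1$ independent copies of $L(V)$, with $V$ uniform. By (1) and (8), $\mu_i=\mathbb Ee^{Z_i}$ for $i\le n$, and $\mathbb Ee^{Z_{n+1}}\le\mu_{n+1}\le(n+1)M$.

The $\mu_i$ are nondecreasing, so $A_w=\sum_i(F_i-F_{i-1})/\mu_i$ has $w\ge0$. It also has $\langle w,m\rangle=1$. Concavity of the logarithm gives
$$B^+\le\frac1{n+1}\sum_{i=1}^{n+1}\log\mu_i . \tag{9}$$

For any $Z\ge0$, differentiating $l\mapsto\log\mathbb Ee^{\min(Z,l)}$ gives
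$$\log\mathbb Ee^Z=\int_0^\infty\frac{e^l\,\mathbb P(Z>l)}{\mathbb Ee^{\min(Z,l)}}\,dl\le\int_0^\infty\min\{1,e^l\,\mathbb P(Z>l)\}\,dl .$$
The number $N_l$ of indices with $Z_i>l$ is binomial with mean $\lambda_l=(n+1)\eta_l$. Consequently
$$\sum_{i\le n}\log\mu_i\le\int_0^\infty\Theta_l\,dl,\qquad\Theta_l=\sum_{r\ge2}\min\{1,e^l\,\mathbb P(N_l\ge r)\}.$$

Bernstein's inequality states that $\mathbb P(N_l\ge\lambda_l+\sqrt{2\lambda_lt}+t)\le e^{-t}$ for $t>0$. Comparing the sum with an integral, and letting $E$ be standard exponential, we get
$$\Theta_l\le\mathbb E\big[\lambda_l+\sqrt{2\lambda_l(l+E)}+l+E\big]\le\lambda_l+\sqrt{2\lambda_l(l+1)}+l+1 .$$
We also have $\Theta_l\le e^l\,\mathbb E(N_l-1)_+\le e^l\lambda_l^2\le(n+1)^2M^2e^{-l}$.

Use the first estimate for $l\le T=2\log((n+1)M)$ and the second for $l>T$. Since $\int_0^\infty\eta_l\,dl=H_\nu$,
$$B^+-H_\nu\le\int_0^\infty\sqrt{\frac{2\eta_l(l+1)}{n+1}}\,dl+\frac{CT^2}n\le\frac{C\Lambda^{3/2}}{\sqrt n}.$$
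The last step uses $\eta_l\le\min(1,Me^{-l})$ and $n>\Lambda$. ∎

### C.4 The Lower Bounds in Parts (b) and (c)

Let $0<a<1/4$ and let $X$ be constant. Give one label probability $(1+a)/2$, and spread the rest evenly over the other $M-1$ labels. Then $G=g\,du$. In the variable $x=2u-1$, the function $\log g$ is constant on either side of $x=a$, where it jumps by $J=\Lambda+O(1)$.

Take a polynomial $A$ in (7), scaled so that $\int Ag\,du=1$. Put $\psi=\log A$ and $h=\log(Ag)$. The resulting bound exceeds the entropy by
$$\mathrm{gap}(A)=-\frac12\int_{-1}^1h\,dx=\frac12\int_{-1}^1(e^h-1-h)\,dx .$$
For $r\ge-1$, Young's inequality gives
$$e^h-1-h\ge rh-[(1+r)\log(1+r)-r]\ge rh-|r|^{3/2}.$$

Suppose $b\ge0$ is an even function on $E=\{a\le|x|\le1\}$, with integral $2a$, such that
$$\int_{-a}^a\psi\,dx\le\int_E\psi b\,dx+\zeta . \tag{10}$$
Take $r=b-\mathbf 1_{(-a,a)}$. Its total integral is zero, and its integral over $x>a$ is $a$. Hence $\int_{-1}^1r\log g\,dx=Ja$, and
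$$2\,\mathrm{gap}(A)\ge Ja-\zeta-2a-\int_Eb^{3/2}dx . \tag{11}$$

**Part (b).** Let $\mathcal G$ be the Green function of the complement of $E$ with pole at infinity, and let $\omega_x$ be harmonic measure there. The function $\log|A|-n\mathcal G$ is subharmonic and bounded above off $E$. Thus, for $|x|<a$,
$$\psi(x)\le\int_E\psi\,d\omega_x+n\mathcal G(x).$$

The map $x\mapsto x^2$ reduces both objects to the classical formulas for the interval $[a^2,1]$ (see [9, Section II.4]). For $|x|<a$ these give
$$\sinh\mathcal G(x)=\sqrt{\frac{a^2-x^2}{1-a^2}},\qquad
\frac{\omega_x+\omega_{-x}}2(dz)=\frac{|z|\sqrt{(a^2-x^2)(1-x^2)}}{\pi(z^2-x^2)\sqrt{(z^2-a^2)(1-z^2)}}\,dz .$$

Integrate over $x\in(-a,a)$ and use $\mathcal G\le\sinh\mathcal G$. This proves (10) with $b\,dz=\int_{-a}^a\omega_x\,dx$ and
$$\zeta=\frac{\pi na^2}{2\sqrt{1-a^2}}.$$
The identity $\int_{-a}^a\frac{\sqrt{a^2-x^2}}{z^2-x^2}\,dx=\pi\big(1-\sqrt{z^2-a^2}/|z|\big)$ shows that
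$$b(z)\le\frac{a^2}{|z|\sqrt{(z^2-a^2)(1-z^2)}},\qquad\text{so}\qquad\int_Eb^{3/2}dz\le Ca .$$
Choose $a=\Lambda/(\pi n)$. Then (11) gives $\mathrm{gap}(A)\ge(1-o(1))\Lambda^2/(4\pi n)$, uniformly in $A$.

**Part (c).** If $w\ge0$, then $A$ is a nonnegative combination of the functions $(1+x)^j(1-x)^{n-j}$. Put $n'=n/(1-2a)^2$. Each of these functions, multiplied by $e^{n'x^2/2}$, is log-convex on $[-2a,2a]$. Sums of log-convex functions are log-convex, so $\psi+n'x^2/2$ is convex there.

Fix $\varepsilon\in(0,1)$. Let $b=1/\varepsilon$ on $a\le|x|\le(1+\varepsilon)a$ and $b=0$ elsewhere. The average of a convex function over $(-a,a)$ is at most the mean of its values at $\pm z$, for $z\ge a$. Hence (10) holds with
$$\zeta=n'a^3\big((1+\varepsilon)^2-\tfrac13\big),\qquad\text{and}\qquad\int_Eb^{3/2}dx=\frac{2a}{\sqrt\varepsilon}.$$
Choose $a=\sqrt{\Lambda/(2n)}$. Then (11) gives $2\,\mathrm{gap}(A)\ge(\frac23-C\varepsilon-o(1))\Lambda a$. Letting $\varepsilon\downarrow0$ completes the proof of Theorem 3.5. ∎

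### C.5 The Gap of the Simple Fano Bound

Let $X$ be constant. Split the labels into three blocks, the first two of sizes $1$ and $\lfloor\sqrt M\rfloor$. Give each block probability $1/3$, spread uniformly. Then $H(Y|X)=\Lambda/2+O(1)$.

A prediction set splits the labels into two cells, itself and its complement. The simple Fano bound is at least the expected logarithm of the size of the cell containing $Y$. Fix the set, and let $t$ be the size of the smaller cell.

The third block contributes at least $\Lambda/3-O(1)$ to this expectation. If $t\ge\sqrt M/\Lambda$, each of the first two blocks contributes at least $(\Lambda/2-\log\Lambda)/3$. Otherwise all but a fraction $O(1/\Lambda)$ of the second block lies in the larger cell, and that block contributes at least $\Lambda/3-O(1)$.

In both cases the total is at least $2\Lambda/3-O(\log\Lambda)$. The simple Fano bound therefore exceeds the entropy by at least $\Lambda/6-O(\log\Lambda)$. ∎
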